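# Certifying Landmark Ordinal Embeddings: A Sharp Loss Threshold on Smooth Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Landmark Soft Ordinal Embedding (L-SOE) fits $n$ points to distance rankings involving $L$ landmarks by minimizing a squared hinge loss. Its output is accepted only when the loss is almost zero. We determine how far this test can be relaxed. Fix $d\ge2$ and $L\ge d+2$, draw the points from a density bounded above and below on a bounded, connected $C^1$ domain in $\mathbb R^d$, and embed their noise-free triplets into $\mathbb R^d$ with unit margin. With probability tending to one, a loss of at most $Ln+o(n^{2/3})$ forces the largest position error to zero, up to similarity. We also construct embeddings with constant error and loss $Ln+O(n^{2/3})$. The threshold is more than half the loss of placing all points at one location. For every loss budget of order at least $n$, we find the worst-case error up to constant factors.

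## 1. Introduction

We study what the value of an ordinal embedding objective says about the quality of the embedding. The input is a set of triplets $(a,b,c)$, each asserting that $a$ is nearer to $b$ than to $c$. The true positions are unknown and the objective is non-convex, so a user must decide from the final loss whether to trust the output.

This decision is built into the large-scale algorithm of Anderton & Aslam (2019). Its first phase runs L-SOE on ever larger subsets and stops when the loss exceeds 1. The last accepted subset then limits the accuracy of the whole method. Their Conjecture 1 proposes that embeddings satisfying the triplets of $O(d)$ landmarks converge to the truth. They also observe that runs with high loss are often accurate. It is natural to ask how much loss is safe.

We give a sharp answer for random points in a smooth domain, with fixed $d\ge2$ and $L\ge d+2$. (1) We construct inaccurate embeddings at each loss level of order at least $n$. Their error is constant at loss $Ln+\Theta(n^{2/3})$. (2) We prove that these examples are the worst possible, up to constant factors. The acceptance threshold can therefore grow from a constant to $Ln+o(n^{2/3})$, and no further. The zero-loss case gives Conjecture 1 for these distributions, with $d+2$ landmarks.

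**Our Approach.** An embedding with loss of order $n$ may violate many triplets, so its distances need not be monotone in the true distances. We replace monotonicity with a rigidity inequality, which bounds the largest position error by the $\ell_2$ norm of the violations divided by the diameter of the embedding, plus a small sampling term. We then show that a loss below the threshold forces a large diameter.

### 1.1. Related Work

Most noise-free theory concerns embeddings that satisfy every given comparison. Kleindessner & von Luxburg (2014) prove consistency from all distance comparisons. Arias-Castro (2017) obtains the rate $(\ln n/n)^{1/d}$ in that setting, and proves consistency for landmarks that become dense in the domain. Arias-Castro et al. (2023) extend the uniqueness theory to unfolding. Ellenberg & Jain (2019) find nearly optimal rates on the line. They also obtain a lower bound by moving a single point, a device we reuse. Our upper bounds allow violated triplets and a fixed number of landmarks, and their exponents do not depend on $d$.

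Jain et al. (2016) relate risk to recovery error for noisy random triplets, and Ghosh et al. (2019) prove consistency with $O(d)$ landmarks under Bradley–Terry–Luce noise. In those models the response probabilities carry metric information, which is absent here. Vankadara et al. (2019) evaluate the landmark methods empirically. We know of no earlier error bound in terms of the L-SOE loss.

Three ideas in our proofs come from other fields. Compactness is a standard route to the stability of additive models (Breiman & Friedman, 1985). Classifying additive relations through the eigenvectors of a differential operator follows work in web geometry (Marín et al., 2006). Our argument that errors must spread resembles the analysis of expander codes (Sipser & Spielman, 1996).

## 2. The Landmark Soft Ordinal Embedding Loss

Fix $d\ge2$ and $L\ge d+2$. Let $\Omega\subset\mathbb R^d$ be bounded, open and connected, with $C^1$ boundary. Let $P$ be a distribution on $\Omega$ whose density lies between two positive constants. The true positions $Y=(y_1,\dots,y_n)$ are i.i.d. draws from $P$, and the landmarks are $a_i=y_i$ for $i\le L$. **These assumptions apply throughout.**

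We condition on the landmarks, and all results hold for almost every choice of them. "With high probability" (w.h.p.) means with probability tending to one over the other points. Constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, may depend on $P$, the landmarks, and fixed parameters such as $\delta$ and $\epsilon$. They never depend on $n$ or the embedding.

### 2.1. Triplet Selection

L-SOE uses the rankings of Jamieson & Nowak (2011), filtered by transitivity. We take this to mean that consecutive pairs are kept.

1. Each landmark ranks the other $n-1$ points. This gives $N:=L(n-2)$ *ranking triplets*.
2. Each remaining point ranks the landmarks. This gives $(L-1)(n-L)$ *cell triplets*.

For an embedding $X=(x_1,\dots,x_n)$ in $\mathbb R^d$ and a triplet $(a,b,c)$, put $\Delta=\|x_a-x_c\|-\|x_a-x_b\|$. The loss (Terada & von Luxburg, 2014) is

$$\mathcal L(X)=\sum_{\text{triplets}}\max(0,1-\Delta)^2 .$$

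For a margin $\lambda$ in place of 1, all loss levels below are multiplied by $\lambda^2$. Collapsing all points together costs about $(2L-1)n$.

The *error* $\operatorname{err}(X)$ is the infimum of $\max_k\|\Phi(x_k)-y_k\|$ over similarities $\Phi$. It is at most $\operatorname{diam}\Omega$. The *mean error* uses the average in place of the maximum. We seek

$$W(\ell)=\sup\{\operatorname{err}(X):\mathcal L(X)\le \ell\}.$$

**Theorem 1** (Error at a given loss)**.** *Fix $\delta\in(0,1)$. W.h.p., simultaneously for all $\ell\ge\delta n$,*

$$
W(\ell)\asymp
\begin{cases}
(N-\ell)^{-1/2}, & \delta n\le \ell\le N-\sqrt n,\\
n^{-1/4}, & |\ell-N|\le\sqrt n,\\
(\ell-N)^{3/2}/n, & N+\sqrt n\le\ell\le N+n^{2/3},\\
1, & \ell\ge N+n^{2/3}.
\end{cases}
$$

Since $W$ is nondecreasing, $W(\ell_n)\to0$ in probability if and only if $\ell_n\le Ln+o(n^{2/3})$. Section 3 proves the lower bounds and Section 4 the upper bounds.

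### 2.2. Geometric Insights

Write $S$ for the diameter of $X$, write $\mathcal L_{\rm cell}$ for the loss on cell triplets, and let

$$E=\sum_{\text{ranking triplets}}\max(0,-\Delta)^2 .$$

**Lemma 1** (Loss and scale)**.** *Every embedding satisfies $\mathcal L\ge E$ and*

$$\mathcal L\ \ge\ N-2LS+E+\mathcal L_{\rm cell}.\tag{1}$$

*Proof.* The first claim holds term by term. For the second, $\max(0,1-\Delta)^2\ge1-2\Delta+\max(0,-\Delta)^2$, and the values of $\Delta$ along one ranking telescope to at most $S$. ∎

So when $\mathcal L\le N$, the squared violations total only $O(S)$. We will show that any fixed distortion makes them total $\Omega(S^2)$.

The reason is a classical identity. Any $d+2$ points $b_i\in\mathbb R^d$ have an *affine dependency*, meaning a vector $\mu\ne0$ with $\sum\mu_i=0$ and $\sum\mu_ib_i=0$. Then

$$\sum_i\mu_i\left(\|x-b_i\|^2-\|b_i\|^2\right)=0\quad\text{for every }x.\tag{2}$$

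An error in one landmark distance must therefore be balanced by an error in another. Unless a violation is paid for, that error is shared by the point's neighbors in the second ranking, who pass it on in turn. Errors thus spread widely, and we show that widespread errors can be balanced only by a similarity.

## 3. Inaccurate Embeddings with Bounded Loss

Our examples scale the true configuration by $t$ and then move one non-landmark point by a distance $m$, where $1\le m\le t$.

**The error.** A similarity with error $e$ at $d+1$ affinely independent landmarks is within $Ce$ of $x\mapsto x/t$ at every embedded point. Hence the error is at least $cm/t$.

**The loss.** The *gap* of a triplet is its value of $\Delta$ in $Y$. Distances to a landmark have bounded density, so the expected number of ranking gaps below $1/(K_0n)$ is at most $Cn/K_0$. Changing one point changes this count by $O(1)$. By McDiarmid's inequality, for a large constant $K_0$ the count is at most $\delta n/4$ w.h.p. The ranking loss of $tY$ is then at most $N-t/K_0$ for $t\le K_0n$, and at most $\delta n/4$ for $t=K_0n$.

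A cell triplet of $tY$ costs at most 1. It costs nothing unless its point lies within $C/t$ of the bisector of two landmarks. Chernoff's bound at dyadic values of $t$ gives $\mathcal L_{\rm cell}(tY)\le C(n/t+\ln n)$ for all $1\le t\le K_0n$, w.h.p.

The moved point belongs to at most $3L$ triplets, each now costing at most $(1+2m)^2$. Altogether,

$$\mathcal L\le N-t/K_0+C(n/t+\ln n)+27Lm^2.\tag{3}$$

*Proof of the lower bounds in Theorem 1.* Put $T=|\ell-N|$ and $m=c_*\sqrt T$. Here $c_*$ is a small constant, and $C_*$ below is a large one.

For $\delta n\le\ell\le N-\sqrt n$, take $t=\min(C_*T,K_0n)$. If $t=C_*T$, then (3) and $n/T\le T$ give $\mathcal L\le N-T=\ell$. Otherwise $\mathcal L\le\delta n/4+C\ln n+27Lm^2\le\delta n$. In both cases $m/t\ge cT^{-1/2}$.

For $N+\sqrt n\le\ell\le N+n^{2/3}$, take $t=C_*n/T$. Then (3) gives $\mathcal L\le N+T=\ell$, and $m/t\asymp T^{3/2}/n$.

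The other two ranges follow because $W$ is nondecreasing. ∎

## 4. Convergence of L-SOE at Positive Loss

We now show that no embedding is substantially worse than these examples. The three supporting results in this section are proved in the appendix.

From here on, $i$ and $j$ range over the first $d+2$ landmarks. Write $b_i=x_i$, $r_i(y)=\|y-a_i\|$ and $f_i(y_k)=\|x_k-b_i\|$. Fix an affine dependency $\nu$ of the $a_i$.

**Bounding distance errors.** Translate $X$ to have centroid 0. Take any $\sigma>0$ with $\sigma^2\ge\frac1n\sum_k\|x_k\|^2$, and put $F_i=(\sigma^2+\|b_i\|^2)^{1/2}$. Take any affine dependency $\mu$ of the $b_i$, scaled so that $\max_i|\mu_i|F_i=1$.

**Proposition 1** (Distance profiles)**.** *Fix $\epsilon\in(0,1/2)$. W.h.p., the following holds for all such $X,\sigma,\mu$. Let*

$$\tau_0=n^{-1+\epsilon}\left(S^2/\sigma+\sqrt{nE}\right).$$

*There are numbers $\gamma,\beta_i$ with $|\gamma|\le C\sigma$ such that the residuals $h_i=\mu_if_i^2-\gamma\nu_ir_i^2-\beta_i$ satisfy:*

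1. *The sample mean of each $|h_i|$ is at most $\tau_0$.*
2. *For each positive $\tau\in[\tau_0,\sigma]$, at most $CE/\tau^2$ points have $\max_i|h_i|>\tau$.*

**Bounding embedding quality.** Choosing $\tau$ so that $CE/\tau^2<1$ leaves no exceptional points. This leads to our rigidity inequality, which does not use the cell triplets.

**Theorem 2** (Rigidity)**.** *Fix $\epsilon\in(0,1/2)$. W.h.p., every embedding with $S>0$ satisfies*

$$\operatorname{err}(X)\le C\left(\sqrt E/S+n^{-1+\epsilon}\right).$$

*If also $E\le c_0S^2$, for a suitable constant $c_0>0$, its mean error is at most $Cn^{-1+\epsilon}(1+\sqrt{nE}/S)$.*

If $\mathcal L\le(1-\delta)N$, Lemma 1 gives $S\ge cn$ and $E\le\mathcal L$. We obtain the following.

**Corollary 1** (Below the threshold)**.** *Fix $\delta\in(0,1)$ and $\epsilon\in(0,1/2)$. W.h.p., every embedding with $\mathcal L\le(1-\delta)N$ has error $O((\sqrt{\mathcal L}+n^\epsilon)/n)$ and mean error $O(n^{-1+\epsilon})$.*

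**Bounding the scale.** Near and above loss $N$, we need the cell triplets to keep the embedding from shrinking.

**Lemma 2** (Cost of a small diameter)**.** *W.h.p., every embedding with $S\le\sqrt n$ and $E\le3Ln^{2/3}$ satisfies $\mathcal L_{\rm cell}+E\ge cn/(1+S)$.*

*Proof of the upper bounds in Theorem 1.* We use Theorem 2 with $\epsilon=1/4$, so that its last term is negligible.

Suppose $\mathcal L\le\ell\le N-\sqrt n$. By (1), $S\ge(N-\ell)/(2L)$ and $E\le2LS$. Hence $\operatorname{err}(X)\le C(N-\ell)^{-1/2}$.

Next suppose $\mathcal L\le N+T$, where $\sqrt n\le T\le n^{2/3}$. By (1), $E+\mathcal L_{\rm cell}\le T+2LS$. We claim that $S\ge cn/T$. This is clear if $S>\sqrt n$. Otherwise $E+\mathcal L_{\rm cell}\le3LT$, and the claim follows from Lemma 2 and $n/T\to\infty$. Therefore

$$\frac{\sqrt E}{S}\le\frac{\sqrt T}{S}+\sqrt{\frac{2L}{S}}\le C\left(\frac{T^{3/2}}n+\sqrt{\frac Tn}\right)\le C\,\frac{T^{3/2}}n .$$

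This covers the third range, and $T=\sqrt n$ covers the second. The fourth is trivial. ∎

## 5. Final Thoughts

In our setting, L-SOE can be stopped long before its loss vanishes. Reaching loss $N$, about half the loss of the collapsed embedding, already certifies error $O(n^{-1/4})$. A further constant-factor reduction gives mean error $O(n^{-1+\epsilon})$. This agrees with the accurate high-loss runs reported by Anderton & Aslam.

Our constants come from a compactness argument, so we give no numerical threshold for a particular $n$ or $d$. We also do not show that Corollary 1 is sharp for losses $o(n)$, or that an optimizer reaches the threshold. These questions remain, as do noisy triplets and misspecified dimension.

## References

Anderton, J. and Aslam, J. Scaling up ordinal embedding: A landmark approach. *ICML*, 2019.

Arias-Castro, E. Some theory for ordinal embedding. *Bernoulli*, 23(3):1663–1693, 2017.

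Arias-Castro, E., Berenfeld, C., and Kane, D. Theoretical foundations of ordinal multidimensional scaling, including internal and external unfolding. arXiv:2310.00211, 2023.

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

Breiman, L. and Friedman, J. H. Estimating optimal transformations for multiple regression and correlation. *JASA*, 80, 1985.

Ellenberg, J. S. and Jain, L. Convergence rates for ordinal embedding. arXiv:1904.12994, 2019.

Ghosh, N., Chen, Y., and Yue, Y. Landmark ordinal embedding. *NeurIPS*, 2019.

Jain, L., Jamieson, K., and Nowak, R. Finite sample prediction and recovery bounds for ordinal embedding. *NIPS*, 2016.

Jamieson, K. and Nowak, R. Low-dimensional embedding using adaptively selected ordinal data. *Allerton*, 2011.

Kleindessner, M. and von Luxburg, U. Uniqueness of ordinal embedding. *COLT*, 2014.

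Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Marín, D., Pereira, J. V., and Pirio, L. On planar webs with infinitesimal automorphisms. In *Inspired by S. S. Chern*. World Scientific, 2006.

Sipser, M. and Spielman, D. Expander codes. *IEEE Transactions on Information Theory*, 42(6), 1996.

Terada, Y. and von Luxburg, U. Local ordinal embedding. *ICML*, 2014.

Vankadara, L. C., Haghiri, S., Lohaus, M., Wahab, F. U., and von Luxburg, U. Insights into ordinal embedding algorithms: A systematic evaluation. arXiv:1912.01666, 2019.

## Appendix A. Landmark Geometry

Let $R_i=\max_{\overline\Omega}r_i$. The following facts hold for almost every choice of landmarks.

**(G1)** *The dependency $\nu$ is unique up to scale, no $\nu_i$ is zero, and $\sum\nu_ia_ia_i^\top$ is not a multiple of the identity.*

The first two claims express general position. The third fails only on an algebraic set, and this set is proper. Indeed, for the points $0,e_1,\dots,e_d,v$, the matrix is proportional to $vv^\top-\operatorname{diag}(v)$.

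**(G2)** *There is $\delta_0>0$ such that, for each $y\in\overline\Omega$, at most one $i$ has $r_i(y)$ within $\delta_0$ of $\{0,R_i\}$.*

The convex function $a\mapsto\max_{y\in\overline\Omega}\|y-a\|$ is differentiable almost everywhere, so $a_i$ has a unique farthest point $z_i\in\partial\Omega$. The normal to $\partial\Omega$ at $z_i$ passes through $a_i$. If $z_j=z_i$, then $a_j$ lies on this line, an event of probability zero. So the points $a_i,z_i$ are all distinct, and compactness gives $\delta_0$.

**(G3)** *The density of $r_i$ at $s\in(0,R_i)$ is at least $c\min(s,R_i-s)^{d-1}$.*

This is clear near 0. On compact subintervals it follows from connectedness and compactness. For small $u$, the $C^1$ condition gives a ball of radius $u/2$ inside $\Omega$, centered at distance $u$ from $z_i$ along the inner normal. This handles $s=R_i-u$.

**(G4)** *For $i\ne j$, $s\le R_i$ and measurable $J\subset[0,R_j]$, the set $\{r_i=s,\ r_j\in J\}$ has surface area at most $C|J|^{1/2}$.*

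By the law of cosines, the cosine of the angle between $y-a_i$ and $a_j-a_i$ is confined to a set of measure at most $C|J|/s$. The area is therefore at most $Cs^{d-1}(|J|/s)^{1/2}$.

## Appendix B. Sums of Radial Functions

For a tuple $G=(G_i)$ of functions on the intervals $[0,R_i]$, write

$$\Sigma G=\sum_iG_i(r_i),\qquad \|G\|=\sum_i\|G_i(r_i)\|_{L^1(P)}.$$

Let $\mathcal K$ be the space of tuples $\varphi_i(s)=\gamma\nu_is^2+\beta_i$ with $\Sigma\varphi=0$.

**Lemma 3** (Population stability)**.** *If $\|G\|<\infty$, then $\min_{\varphi\in\mathcal K}\|G-\varphi\|\le C\|\Sigma G\|_{L^1(P)}$.*

*Proof. Step 1: compactness.* Fix $i$ and $s_0\in(0,R_i)$. Choose a point of $\Omega$ with $r_i=s_0$ that lies on no line through two landmarks. Let $\chi\ge0$ be a smooth bump at this point, on whose support each map $(r_i,r_j)$, $j\ne i$, is a submersion. Integrating $\chi\,\Sigma G$ over the sphere $r_i=s$ gives, for almost every $s$,

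$$G_i(s)\int_{r_i=s}\chi=\int_{r_i=s}\chi\,\Sigma G-\sum_{j\ne i}\int Q_j(s,u)G_j(u)\,du.\tag{4}$$

The kernels $Q_j$ are smooth and compactly supported in $(0,R_i)\times(0,R_j)$. The coefficient of $G_i(s)$ is smooth and positive near $s_0$.

Consider a bounded sequence of tuples with $\Sigma G\to0$ in $L^1(P)$. The first term on the right of (4) tends to 0 in $L^1(ds)$, and the others are bounded in $C^1$. Along a subsequence, each $G_i$ therefore converges in $L^1$ on compact subsets of $(0,R_i)$. Where $r_i$ is within $\delta_0$ of an endpoint, we use (G2) and $G_i(r_i)=\Sigma G-\sum_{j\ne i}G_j(r_j)$. It follows that the subsequence converges in $\|\cdot\|$.

Thus $\ker\Sigma$ has a compact unit ball and is finite-dimensional. The lemma also holds with $\ker\Sigma$ in place of $\mathcal K$. Otherwise there would be a bounded sequence at distance 1 from $\ker\Sigma$ with $\Sigma G\to0$, and a subsequence would converge into $\ker\Sigma$.

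*Step 2: the kernel is polynomial.* Let $G\in\ker\Sigma$. By (4), each $G_i$ is smooth on $(0,R_i)$. By (G2) and $\Sigma G=0$, all derivatives of $G_i(r_i)$ exist and are bounded on $\Omega$. The Laplacian preserves radial functions, so it acts on $\ker\Sigma$.

Suppose this action has a complex eigenvalue $\xi^2\ne0$. The radial eigenvalue equation has, up to scale, only one solution bounded at 0. An eigenvector therefore has components

$$G_i(r_i(y))=c_i\int_{\mathbb S^{d-1}}e^{\xi\omega\cdot(y-a_i)}\,d\omega .$$

Their sum is analytic and vanishes on $\Omega$, hence everywhere. Differentiating at $y=0$ shows that $\sum_ic_ie^{-\xi\omega\cdot a_i}$ is orthogonal to all polynomials on the sphere, so it is zero.

Restrict $\omega$ to a great circle $(\cos t,\sin t)$ in a plane where the $a_i$ have distinct projections, and continue analytically in $t$. For generic $\operatorname{Re}t$, the exponentials have distinct growth rates as $\operatorname{Im}t\to\infty$. So all $c_i=0$, a contradiction.

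The action is therefore nilpotent. A bounded radial function whose Laplacian is a polynomial in $r_i^2$ is itself such a polynomial. By induction, each $G_i(s)$ is a polynomial in $s^2$.

*Step 3: the degree in $s^2$ is at most one.* Otherwise, repeated application of the Laplacian gives a relation $\sum_i(c_ir_i^4+c_i'r_i^2)=\text{const}$ with $(c_i)\ne0$. Its terms of degrees 4, 3 and 2 in $y$ show that $\sum c_i=0$, that $\sum c_ia_i=0$, and that $\sum c_ia_ia_i^\top$ is a multiple of the identity. This contradicts (G1). Finally, the coefficients of $r_i^2$ in a kernel element vanish or form an affine dependency. Hence $\ker\Sigma=\mathcal K$. ∎

For a tuple $g$ of functions on the sample, put $\|g\|_n=\sum_i\frac1n\sum_k|g_i(y_k)|$. Let $V(g)$ be the sum over $i$ of the total variation of $g_i$ along the sample sorted by $r_i$. We identify a tuple $G$ with $(G_i(r_i))_i$.

**Lemma 4** (Sample stability)**.** *Fix $\kappa\in(0,1)$. W.h.p., for every $g$ with $\sum_ig_i=0$ there is $\varphi\in\mathcal K$, with coefficient $\gamma$, such that*

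$$\|g-\varphi\|_n\le Cn^{-1+\kappa}V(g),\qquad|\gamma|\le CV(g),\qquad|\gamma|+\|\varphi\|_\infty\le C\|g\|_n .$$

*Proof.* Split each $[0,R_i]$ into $M=\lceil n^{1-\kappa}\rceil$ intervals of equal probability, called blocks. W.h.p., every block holds between $n/(2M)$ and $2n/M$ points.

The blockwise constant tuples with $\|H\|\le1$ form the convex hull of the tuples $\pm M\mathbf 1_{\rm block}$. Symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) bound the expected uniform deviation of the sample mean of $|\Sigma H|$ by a constant times

$$\frac Mn\,\mathbb E\max_{\rm block}\Big|\sum_{y_k\in\rm block}\varepsilon_k\Big|=O\Big(\sqrt{M\ln n/n}\Big),$$

where the $\varepsilon_k$ are independent signs and the estimate follows from Bernstein's inequality. The landmarks contribute a further $O(M/n)$. So w.h.p., uniformly over blockwise constant $H$,

$$\|\Sigma H\|_{L^1(P)}\le\frac1n\sum_k|\Sigma H(y_k)|+o(1)\|H\|.\tag{5}$$

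Choose $\varphi\in\mathcal K$ minimizing $A=\|g-\varphi\|_n$. By the law of large numbers, $\|\cdot\|_n$ is equivalent to any fixed norm on $\mathcal K$. Comparing $\varphi$ with 0 gives the third claim. Comparing it with the constant tuple $(g_i(y_1))_i\in\mathcal K$ gives the second. In particular, $h=g-\varphi$ has $V(h)\le CV(g)$.

Put $u=V(g)/M$. Define $H_i$ on each block to be one sample value of $h_i$ there. Then $\|h-H\|_n\le Cu$ and $\|H\|\le2\|H\|_n\le C(A+u)$. Since $\sum h_i=0$, (5) and Lemma 3 give $\psi\in\mathcal K$ with $\|H-\psi\|\le Cu+o(1)A$.

The norm of $\psi$, and hence its total variation, is $O(A+u)$. On each block, the maximum of $|H_i-\psi_i|$ is at most its average plus the oscillation of $\psi_i$. Therefore

$$\|H-\psi\|_n\le2\|H-\psi\|+C(A+u)/M.$$

By minimality, $A\le\|h-\psi\|_n\le Cu+o(1)A$, so $A\le Cu$. ∎

## Appendix C. Proof of Proposition 1

Put $\kappa=\epsilon/18$, $w=n^{-1+\kappa}$ and $\zeta=n^{-\kappa/(2d)}$. Call the distance $r_i(y)$ *outer* if it is within $\zeta$ of $\{0,R_i\}$, and *inner* otherwise. Divide each $[0,R_i]$ into *bins* of length $w$, regarding bins for different $i$ as distinct. A *window* consists of $K$ consecutive points in the order of some $r_i$.

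**Lemma 5** (Sparse overlap)**.** *There are constants $C_1,C_2$, independent of $K$, such that for each fixed $K$ the following hold w.h.p.*

1. *From any point with $r_i$ inner, windows extend in both directions in order $i$, and each stays within that point's bin and one adjacent bin.*
2. *Each window in order $i$ contains at most $C_1$ points with an outer distance $r_j$, $j\ne i$.*
3. *For every family of $k\le n^{1-6\kappa}$ bins, at most $C_2k$ points have two of their distances in the family.*

*Proof.* By (G3), a bin that contains an inner value, or is adjacent to such a bin, has probability at least $cn^{-1+\kappa/2}$. W.h.p., all these bins contain at least $K$ points. This gives part 1.

Condition on all the values of $r_i$. The non-landmark points remain independent. By (G2)–(G4), each has some other distance outer with probability at most $C\zeta^{1/2}$. The probability that some window has $t=\lceil8d/\kappa\rceil$ such points is at most $n2^K(C\zeta^{1/2})^t\to0$. This gives part 2, with $C_1=t+L$.

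For a fixed family of $k$ bins, (G4) bounds the expected number of non-landmark points counted in part 3 by $Cn(kw)^{3/2}\le Ckn^{-3\kappa/2}$. The binomial tail bound shows that this number exceeds $3k/\kappa$ with probability at most $n^{-3k}$. There are at most $n^k$ families. Sum over $k\ge1$ and take $C_2=3/\kappa+L$. ∎

**The mean bound.** Set $g_i=\mu_i(f_i^2-\|b_i\|^2)$. By (2), $\sum g_i=0$. The sample mean of $|g_i|$ is at most $|\mu_i|(\sigma^2+2\sigma\|b_i\|)\le3\sigma$.

At each step of order $i$, let $\eta\ge0$ be the amount by which $f_i$ decreases. The first step, out of $a_i$, has $\eta=0$, so $\sum\eta^2\le E$. A step starting at value $f_i$ decreases $f_i^2$ by at most $2f_i\eta$. Total variation is the net increase plus twice the total decrease. By Cauchy–Schwarz, the variation of $g_i$ is therefore at most

$$|\mu_i|\left(S^2+4F_i\sqrt{nE}\right)\le S^2/\sigma+4\sqrt{nE}.$$

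Take $\varphi$ from Lemma 4 and put $h=g-\varphi$, which has the form required by the proposition. Then $\sum h_i=0$, and

$$|\gamma|+\|\varphi\|_\infty\le C\sigma,\qquad\|h\|_n+|\gamma|w\le Cn^{-17\kappa}\tau_0.\tag{6}$$

This proves part 1.

**Residuals persist along windows.** Let $\theta=1/(2d+2)$, and consider a positive level $u$ with $\theta^2n^{-6\kappa}\tau_0\le u\le\sigma$. Call a pair $(i,y)$ *high* at level $u$ if $r_i(y)$ is inner and $|h_i(y)|>u$. Let $k_1(u)$ count the high pairs, and let $k_2(u)$ count the bins containing them. By (6) and Markov's inequality, $3k_2(\theta u)\le n^{1-6\kappa}$ and $|\gamma|w=o(u)$.

Let $\hat g_i$ be $g_i$ clipped to $[-\Lambda,\Lambda]$, where $\Lambda=\|\varphi\|_\infty+2\sigma$. Where clipping is inactive, $\mu_i^2f_i^2\le\mu_i^2\|b_i\|^2+|\mu_i|\Lambda\le C$. Hence $\hat g_i$ is a monotone, $C$-Lipschitz function of $f_i$.

Give each high pair the window starting at it, running forward if $\mu_ih_i(y)\ge0$ and backward otherwise. Suppose $h_i(y)>u$; the negative case is symmetric. Then $\hat g_i-\varphi_i>u$ at $y$. Along the window, $\hat g_i$ falls by at most $C\sum\eta$, and $\varphi_i$ changes by $O(|\gamma|w)=o(u)$. So if $\sum\eta\le cu$ on the window, then $\hat g_i-\varphi_i>u/2$ throughout it. This excludes clipping from below, so $h_i>u/2$ throughout it as well.

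Call the remaining windows *broken*. Each has $\sum\eta^2\ge c^2u^2/K$, and each step belongs to at most $2K$ of the assigned windows. So at most $C_KE/u^2$ are broken, where $C_K$ denotes a constant that may depend on $K$.

**Residuals spread between orders.** Let $U$ be the union of the unbroken windows, as a set of pairs. Each pair lies in windows starting from at most three bins, so

$$|U|\ge\max\{k_1(u),\,Kk_2(u)/3\}-C_KE/u^2.$$

The set $U$ has a subcover by windows in which no pair is covered more than twice. This subcover has at most $2|U|/K$ windows. If $K\ge4C_1$, part 2 of Lemma 5 shows that at least half of the pairs $(i,y)\in U$ have all their other distances inner.

For each such pair, $\sum_jh_j=0$ gives $j\ne i$ with $|h_j(y)|>\theta u$. So $y$ has two distances in the family made of the $k_2(\theta u)$ high bins and their neighbors. Part 3 of Lemma 5 gives $|U|/2\le3(d+2)C_2k_2(\theta u)$. Consequently

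$$\max\{k_1(u),\,Kk_2(u)\}\le C_3k_2(\theta u)+C_KE/u^2,\tag{7}$$

where $C_3$ does not depend on $K$.

**Iteration.** Fix $K\ge4C_1$ with $C_3/K\le\theta^{1/(3\kappa)}$, which also gives $C_3/K\le\theta^2/2$. For positive $u\in[\theta^2\tau_0,\sigma]$, apply (7) at the $J=\lfloor6\kappa\ln n/\ln(1/\theta)\rfloor$ levels $u,\theta u,\dots,\theta^{J-1}u$. There are at most $n$ bins, so

$$k_2(u)\le(C_3/K)^Jn+\frac{CE}{u^2}\sum_{l\ge0}\Big(\frac{C_3}{K\theta^2}\Big)^l\le O(1/n)+CE/u^2.$$

Since $k_2(u)$ is an integer, doubling $C$ removes the first term.

Finally, suppose a point has $\max_i|h_i|>\tau$. Because $\sum h_i=0$, at least two of its residuals exceed $2\theta\tau$ in absolute value. By (G2), one of them belongs to an inner distance. The number of such points is thus at most

$$k_1(2\theta\tau)\le C_3k_2(2\theta^2\tau)+CE/\tau^2\le CE/\tau^2.\qquad∎$$

## Appendix D. Proof of Theorem 2

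Both claims are invariant under scaling, so assume $S=1$ and take $\sigma=1$. Then $1\le F_i\le\sqrt2$. Put $\rho=\sqrt E+n^{-1+\epsilon}$, so that $\tau_0\le\rho$. We may assume that $\rho$ is below a small constant. Otherwise the first claim is trivial, and the second does not apply if $c_0$ is small.

**Maximum error.** Apply Proposition 1 with $\tau$ a large multiple of $\rho$. No point is exceptional, so $h_i=O(\rho)$ on the whole sample. Evaluating at $a_i$ gives $\beta_i=O(\rho)$, and hence

$$\mu_if_i^2=\gamma\nu_ir_i^2+O(\rho).$$

Some $|\mu_i|$ is at least $1/\sqrt2$, and the corresponding $f_i$ is at least $1/2$ somewhere. So $|\gamma|\ge c$. Evaluating each equation at another landmark now gives $|\mu_i|\ge c$ for all $i$.

Thus $f_i^2=\alpha_ir_i^2+O(\rho)$, where $\alpha_i=\gamma\nu_i/\mu_i$ lies between two positive constants. Since $f_i(a_j)=f_j(a_i)$, the $\alpha_i$ agree up to $O(\rho)$. Rescale $X$ so that $\alpha_1=1$.

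The Gram matrix of the vectors $b_i-b_1$, $2\le i\le d+1$, is now within $O(\rho)$ of the nonsingular Gram matrix of the $a_i-a_1$. After an isometry, $b_i=a_i+O(\rho)$ for $i\le d+1$. The image $x$ of a sample point $y$ solves the linear system

$$2(b_i-b_1)\cdot x=f_1^2-f_i^2+\|b_i\|^2-\|b_1\|^2,\qquad2\le i\le d+1.\tag{8}$$

This is an $O(\rho)$ perturbation of a fixed nonsingular system solved by $y$. Hence $x=y+O(\rho)$.

**Mean error.** We also have $f_i^2=\alpha_ir_i^2+\beta_i'+O(|h_i|)$ for bounded constants $\beta_i'$. Substituting into (8) gives

$$x=p+By+v\|y\|^2+O\Big(\sum_i|h_i(y)|\Big),$$

where $p$ and $v$ are bounded and $B=I+O(\rho)$. By part 1 of Proposition 1, the polynomial

$$\big\|p+By+v\|y\|^2-b_1\big\|^2-r_1(y)^2-\beta_1'$$

has mean absolute value $O(\tau_0)$ on the sample. On polynomials of degree at most 4, this norm is w.h.p. equivalent to the norm of the coefficients. The cubic term $2\|y\|^2\,v\cdot By$ gives $v=O(\tau_0)$. The quadratic term then gives $B^\top B=I+O(\tau_0)$. So $X$ is within mean distance $O(\tau_0)$ of an isometric copy of $Y$. ∎

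## Appendix E. Proof of Lemma 2

Center $X$, take $\sigma^2=1+\frac1n\sum_k\|x_k\|^2$, and apply Proposition 1 with $\epsilon=1/10$. Note that $1\le\sigma\le1+S$.

We first check that $\tau_0=o(1)$. If $S\le n^{2/5}$, then $S^2/\sigma\le n^{4/5}$. Otherwise Theorem 2 gives $\operatorname{err}(X)=o(1)$, so $\sigma\ge cS$ and $S^2/\sigma\le C\sqrt n$. In both cases $\sqrt{nE}\le Cn^{5/6}$.

Fix a small constant $\tau>0$. Call a non-landmark point *good* if $\max_i|h_i|\le\tau$ there and each of its cell triplets has $\Delta\ge1/2$. At most $L+CE+4\mathcal L_{\rm cell}$ points are not good. We will find a region of probability at least $c/\sigma$ with no good points.

**Two controlled distances.** The vectors $(x_k-b_i,1)\in\mathbb R^{d+1}$ have root mean square norm $F_i$, and $\sum_i\mu_i(x_k-b_i,1)=0$. By Minkowski's inequality, there are two indices $i\ne j$ with $|\mu_i|F_i$ and $|\mu_j|F_j$ both at least $1/(d+1)$. Label them so that $F:=F_i\ge F_j$.

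For $l\in\{i,j\}$, define the polynomial $p_l=(\gamma\nu_lr_l^2+\beta_l)/\mu_l$. Then $|f_l^2-p_l|\le(d+1)F|h_l|$ on the sample, and $\|\nabla p_l\|\le C\sigma F$ on $\Omega$.

**A ball on the bisector.** Since $\Omega$ is connected, it meets the bisector of $a_i$ and $a_j$. For each pair of landmarks, fix in advance two balls in $\Omega$ centered on their bisector, on which the ranges of $r_i$ are separated, as are those of $r_j$. This is possible because $d\ge2$.

If $F\ge2$, the sample mean of $f_i^2$ is $F^2-1$, so $\sup_\Omega|p_i|\ge F^2/2$ by part 1 of Proposition 1. As $p_i$ is affine in $r_i^2$, we have $|p_i|\ge cF^2$ throughout one of the two balls. Call it $\mathcal B$. If $F<2$, let $\mathcal B$ be either ball. In both cases, for small $\tau$, every good point of $\mathcal B$ satisfies $\max(f_i,1/2)\ge c_1F$, with $c_1$ independent of $\tau$.

**A region with no good points.** Let $s(y)=\operatorname{sign}(r_j-r_i)$. At a good point, $s\,(f_j-f_i)\ge1/2$, and so $f_i+f_j\ge\max(f_i,1/2)$. At good points of $\mathcal B$ we therefore have $s\,(f_j^2-f_i^2)\ge c_1F/2$. For small $\tau$, no good point lies in

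$$\mathcal Q=\{y\in\mathcal B:\ s(y)\,(p_j(y)-p_i(y))<c_1F/4\}.$$

If $y\in\mathcal B$ is within $c/\sigma$ of the bisector, the gradient bound shows that $y$ or its mirror image lies in $\mathcal Q$. Hence $P(\mathcal Q)\ge c/(1+S)$.

All possible sets $\mathcal Q$ are defined by a bounded number of quadratic inequalities, so they lie in a fixed class of finite VC dimension. The relative VC inequality (Boucheron et al., 2005, Theorem 5.1) implies that, w.h.p., every set in such a class contains at least $nP(\mathcal Q)/2-C\ln n$ sample points. Thus

$$L+CE+4\mathcal L_{\rm cell}\ \ge\ \frac{cn}{1+S}-C\ln n.$$

Since $S\le\sqrt n$, the terms $L$ and $C\ln n$ are negligible, and the lemma follows. ∎
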